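# Lower-Tail Calibration Makes Expected Improvement Converge Geometrically

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization (BO), recalibrating the lower tail of Gaussian process (GP) predictive distributions has been observed to help expected improvement (EI) more than recalibrating over the whole design space. This article proves that the gain can be exponential. We consider noiseless evaluations, a Matérn kernel of smoothness $\nu$ in dimension $d$, and possibly multimodal objectives that grow like $|x-x^*|^\alpha$ around their minimizer. We propose icGP, a post-hoc method that selects the predictive scale by fixing the leave-one-out occurrence ratio at the current best value. For $\nu<\alpha<2\nu+d$, EI with icGP converges geometrically, which is the optimal order. Its cumulative regret is bounded, and its predictions are occurrence-calibrated within a constant factor down to exponentially small excursion probabilities. On the same class, EI converges at best polynomially if its variance is selected by maximum likelihood, or if its prediction intervals are valid on a fixed fraction of the design space. For $\alpha<\nu$, no recalibration of the standardized errors achieves more than a polynomial rate.

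## 1. Introduction

We study the problem of finding the minimum of a function $f$ on $\mathbb X=[0,1]^d$ from a small number of exact evaluations. Bayesian optimization (BO) builds a Gaussian process (GP) predictive distribution for each unknown value $f(x)$ and evaluates $f$ where a *sampling criterion* is largest. The standard criterion is the expected improvement (EI) below the current best value $m_n$ (Mockus et al., 1978; Jones et al., 1998).

EI uses only the lower tail of the predictive distributions. Pion & Vazquez (2026) therefore propose to calibrate this tail below a low threshold, with a post-hoc method called tcGP. In their experiments, lower-tail calibration improves BO, whereas calibration over all of $\mathbb X$ does not do so consistently. The most useful component is *occurrence calibration*, which matches the predicted and actual sizes of a sublevel set. Their convergence result shows that, with fixed hyperparameters, the calibrated algorithm still produces a dense sequence. Uncalibrated EI has the same property, so whether calibration brings a provable gain remained open.

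To see where a gain could come from, suppose that $f-\min f$ behaves like $|x-x^*|^\alpha$ and that the kernel has Matérn smoothness $\nu<\alpha$. At distance $r$ from $x^*$, the function varies by about $r^\alpha$. The GP standard deviation between points spaced by $r$ is about $r^\nu$. The appropriate scale factor, $r^{\alpha-\nu}$, must then decrease as fast as the search contracts. A scale fitted over the whole domain cannot do this, but a scale fitted at the current best value can.

This work makes two contributions. First, we introduce the *incumbent-calibrated GP* (icGP), which selects the scale so that the leave-one-out (LOO) occurrence ratio at $m_n$ equals a constant $K$. The method needs neither the value of $\alpha$ nor a bound on the norm of $f$. For $K$ large enough, we prove that the worst-case regret of EI with icGP is $\exp(-\Theta(n/K))$. The lengthscales may be re-estimated at each iteration.

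Second, we show that the usual alternatives cannot match this rate, and we identify when recalibration of any kind is insufficient. Table 1 gives an example.

| Selection of the predictive scale | Worst-case regret |
|---|---|
| Fixed | not $o(n^{-8/d})$ |
| Maximum likelihood, with or without tcGP | not $o(n^{-2-8/d})$ |
| Any rule with intervals valid on a fixed fraction of $\mathbb X$ | not $o(n^{-2-14/d})$ |
| icGP | $\exp(-\Theta(n/K))$ |

*Table 1. EI with a Matérn-3/2 kernel on objectives with a quadratic minimum ($\nu=3/2$, $\alpha=2$).*

Section 2 discusses related work and Section 3 introduces the setting. Section 4 presents icGP and its convergence, and Section 5 gives the lower bounds. Proofs are in the appendices.

## 2. Related Work

**Calibration and goal-oriented prediction.** Spatial calibration of GP interpolation is formalized by Pion & Vazquez (2025). Pion & Vazquez (2026) adapt it to lower tails, building on Allen et al. (2025), and we use their predictive family and their LOO occurrence statistic. Stanton et al. (2023) and Deshpande et al. (2024) use conformal and online recalibration within BO. Petit et al. (2025) improve predictions below a threshold by relaxing the interpolation constraints above it. We know of no earlier result in which calibration changes the order of convergence of EI.

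**Convergence of EI.** Vazquez & Bect (2010) prove density for a fixed prior. Bull (2011) obtains polynomial rates on balls of the reproducing kernel Hilbert space (RKHS), and shows that maximum likelihood can prevent convergence. Vazquez & Petit (2026) obtain the minimax rate $n^{-\nu/d}$ for a fixed prior. Fixed-prior EI can have linear cumulative regret (Wang et al., 2026; Liu, 2027).

**Exponential rates for other algorithms.** Optimistic partitioning methods have geometric or nearly geometric rates under growth conditions like ours (Munos, 2011; Bartlett et al., 2019). Exponential-type rates are also known for GP methods that add pruning or a partition tree (de Freitas et al., 2012; Shekhar & Javidi, 2018; Tran-The et al., 2021). Our contribution is that one calibration equation gives such a rate to EI maximized over the whole domain, and that global calibration does not.

**Local error estimates.** The main technical step is a local bound on the kriging error for strongly nonuniform designs. It is related to the screening effect (M. L. Stein, 2002) and to the decay of Lagrange functions on quasi-uniform designs (Hangelbroek et al., 2010). Its proof adapts the cutoff argument used for interior finite element estimates (Nitsche & Schatz, 1974). The variance bounds use the classical ideas of Wu & Schaback (1993) and Jetter et al. (1999).

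## 3. Background and Problem Setup

### 3.1 Problem Setting and Notation

Let $\mathcal D_n=\{(X_i,Z_i)\}_{i=1}^n$, with $Z_i=f(X_i)$, and let $m_n=\min_{i\le n}Z_i$. The reference measure $\mu$ is uniform on $\mathbb X$, and $p_t=\mu(\{f\le t\})$. We write $B(x,r)$ for the closed Euclidean ball.

Fix $\nu>0$ and set $s=\nu+d/2$. The GP has zero mean and Matérn kernel
$$
k(x,y)=(2\pi)^{-d}\int_{\mathbb R^d}\frac{\exp(i\omega\cdot(x-y))}{W(\omega)^2}\,d\omega,
\qquad
W(\omega)=\Big(1+\sum_{j=1}^d\ell_j^2\omega_j^2\Big)^{s/2}.
$$
Its RKHS on $\mathbb R^d$ is the Sobolev space $\mathcal H=H^s(\mathbb R^d)$. The norm is $\|u\|=\|\Lambda u\|_{L^2}$, where $\Lambda$ is the Fourier multiplier by $W$. The lengthscales $\ell_j$ may be selected in any way at each iteration, within a fixed compact subset of $(0,\infty)$. The resulting norms are uniformly equivalent.

We denote the kriging mean and standard deviation by $f_n$ and $\sigma_n$. Their LOO versions $f_{n,-i}$ and $\sigma_{n,-i}$ use the same lengthscales.

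### 3.2 Predictive Distributions and Occurrence Calibration

Let $T_\beta$ have the generalized normal density proportional to $\exp(-|z|^\beta)$, and let $\Theta_\beta$ be its cumulative distribution function (CDF). Following Pion & Vazquez (2026), the predictive CDF $\hat F_n(\cdot\mid x)$ is that of $f_n(x)+\lambda_n\sigma_n(x)T_{\beta_n}$. Here the scale $\lambda_n>0$ includes the process standard deviation. The shape $\beta_n$ is arbitrary in a fixed interval $[\beta_0,\beta_1]\subset(0,\infty)$, and $\beta_n=2$ is the Gaussian case. EI selects
$$
X_{n+1}\in\arg\max_{x\in\mathbb X}\rho_n(x),
\qquad
\rho_n(x)=\mathsf E\big(m_n-f_n(x)-\lambda_n\sigma_n(x)T_{\beta_n}\big)_+ .
\tag{1}
$$
The *occurrence ratio* at threshold $t$ is
$$
\kappa_{t,n}=\frac1{p_t}\int_{\mathbb X}\hat F_n(t\mid x)\,\mu(dx).
$$
Exact occurrence calibration means $\kappa_{t,n}=1$.

### 3.3 Objectives with a Minimum of Order $\alpha$

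Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to one for $|u|\le1$ and to zero for $|u|\ge2$. Set $\zeta(u)=\chi(u)-\chi(2u)$.

For $\alpha>0$ and $L\ge2$, the class $\mathcal F_\alpha(L)$ consists of the continuous functions $f:\mathbb R^d\to\mathbb R$ for which there is a point $x^*$, with value $f^*=f(x^*)$, such that $B(x^*,1/L)\subset\mathbb X$, $|f^*|\le L$, and
$$
f(x)-f^*\ge L^{-1}|x-x^*|^\alpha,\qquad x\in\mathbb X,
\tag{2}
$$
$$
\big\|\,\zeta\cdot r^{-\alpha}\big(f(x^*+r\,\cdot)-f^*\big)\big\|_{H^s}\le L,\qquad 0<r\le\sqrt d .
\tag{3}
$$
Condition (3) says that $f$ is equally regular at every scale around $x^*$, after normalization. By Sobolev embedding, it implies $f(x)-f^*\le C|x-x^*|^\alpha$ on $\mathbb X$. The class allows local minima at every scale.

Every smooth function whose global minimizer on $\mathbb X$ is unique, interior and nondegenerate belongs to $\mathcal F_2(L)$ for some $L$. Positive quartic minima correspond to $\alpha=4$. Conical minima, such as that of the Ackley function, correspond to $\alpha=1$.

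An algorithm is *deterministic* if all its choices at iteration $n$ are functions of $\mathcal D_n$. Its worst-case regret is
$$
\mathcal R_n=\sup_{f\in\mathcal F_\alpha(L)}(m_n-f^*).
$$
Unless stated otherwise, positive constants $c,C$ depend only on $d,\nu,\alpha,L$ and the ranges of the lengthscales and of $\beta_n$. They may change from line to line. The phrase "$L$ large enough" refers to a bound depending on the same quantities other than $L$.

## 4. Calibration at the Current Best Value

### 4.1 Description of the Method

**Parameter selection criterion.** Define
$$
\hat\kappa_n(\lambda)=\sum_{i=1}^n\Theta_{\beta_n}\!\left(\frac{m_n-f_{n,-i}(X_i)}{\lambda\,\sigma_{n,-i}(X_i)}\right).
$$
This is the number of observations that the LOO predictive distributions expect at or below $m_n$. When the best value is attained once, it is the LOO occurrence ratio of Pion & Vazquez (2026), with threshold $t=m_n$ and unit weights.

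Given an integer $K\ge1$, icGP takes for $\lambda_n$ any solution of
$$
\hat\kappa_n(\lambda_n)=K,
\tag{4}
$$
and sets $\lambda_n=1$ if there is none. All the LOO quantities follow from one inversion of the kernel matrix.

**BO update.** The initial design consists of the $n_0=q^d$ cell centers of a regular grid, with $q=\lceil(3K)^{1/d}\rceil$. For $n\ge n_0$, we solve (4) and select $X_{n+1}$ by (1).

The method differs from tcGP in three respects. It calibrates at $m_n$ instead of an empirical quantile. It targets the conservative ratio $K$, using occurrence alone. It also places no lower bound on $\lambda_n$.

### 4.2 Convergence of EI with icGP

**Theorem 4.1.** *Let $\nu<\alpha<2\nu+d$. There are constants $K_0,c,C$ such that, for every $f\in\mathcal F_\alpha(L)$, $K\ge K_0$ and $n\ge n_0$, equation (4) has a solution. Moreover, the following hold for any choice of solutions, lengthscales, shapes and maximizers.*

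*(i) The best value converges geometrically:*
$$
m_n-f^*\le CK^{-\alpha/d}\exp(-cn/K),\qquad p_{m_n}\le CK^{-1}\exp(-cn/K).
$$

*(ii) The cumulative regret is bounded: $\sum_{i\ge1}(f(X_i)-f^*)\le CK$.*

*(iii) Let $t_n$ be the $K$-th smallest observed value. Then $p_{t_n}\le C\exp(-cn/K)$, and*
$$
c\le\kappa_{t,n}\le C\qquad\text{for all }t\ge t_n .
$$

*Proof.* See Appendix B. ∎

Part (iii) concerns the actual occurrence ratio under $\mu$, and its constants do not depend on $K$. With $\nu=3/2$, the theorem covers all smooth objectives with a unique, interior, nondegenerate minimizer, in every dimension. With $\nu=1/2$ and $d\ge2$, it covers conical and quadratic minima at once.

The proof follows the radius $r_n$ down to which the design resolves the neighborhood of $x^*$. Near $x^*$, the kriging error then depends on the variation of $f$ at scale $r_n$, and not on its global norm. Equation (4) consequently forces $\lambda_n$ to be of order $K^{\nu/d}r_n^{\alpha-\nu}$. At this scale, EI fills a ball of radius $O(r_n)$ evenly, and $r_n$ is halved within $O(K)$ iterations.

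The next result shows that the geometric order is optimal. It also shows that the speed of icGP is inversely proportional to the ratio $K$.

**Proposition 4.2.** *Let $\nu<\alpha<2\nu+d$, and let $L$ be large enough.*

*(i) Every deterministic algorithm satisfies $\mathcal R_n\ge8^{-\alpha(n+1)}$.*

*(ii) For $K$ large enough, every deterministic version of EI with icGP satisfies $\mathcal R_n\ge cK^{-\alpha/d}\exp(-Cn/K)$ for $n\ge n_0$.*

*Proof.* See Appendix C.2. ∎

The constant $K_0$ depends on the class. Restarts remove the need to know it.

**Corollary 4.3.** *Let $K(n)$ be a nondecreasing sequence of positive integers with $K(n)\to\infty$ and $K(n)=o(n)$. For $j=1,2,\dots$, run EI with icGP from scratch for $2^j$ evaluations, with $K=K(2^j)$. The evaluation points are dense in $\mathbb X$ for every $f$. If $f\in\mathcal F_\alpha(L)$ for some $L$ and some $\alpha\in(\nu,2\nu+d)$, then the overall best value satisfies $m_n-f^*\le C\exp(-cn/K(n))$ for all large $n$.*

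*Proof.* For large $j$, run $j$ completes its initial grid, and the mesh of this grid tends to zero. After $n\ge2$ evaluations, the last completed run has length between $n/4$ and $n$. Theorem 4.1 applies to this run when $n$ is large. ∎

## 5. Limits of Other Calibration Methods

### 5.1 Maximum Likelihood and Global Calibration

An *EI strategy* starts from a fixed design with at least two distinct points and then applies (1), with any deterministic rule for $\lambda_n$, $\beta_n$, the lengthscales and ties.

**Theorem 5.1.** *Let $\nu<\alpha<2\nu+d$, and let $L$ be large enough. Let $F(x)=|x-x_0|^\alpha$, where $x_0$ is the center of $\mathbb X$. Suppose that an EI strategy, when run on $F$, satisfies $\liminf_n n^A\lambda_n>0$ for some $A\ge0$. Then*
$$
\limsup_{n\to\infty}\,n^{\alpha\xi}\,\mathcal R_n>0,
\qquad
\xi=\frac{\alpha+Ad}{d(\alpha-\nu)} .
$$

*Proof.* See Appendix C.3. ∎

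**Corollary 5.2.** *The conclusion of Theorem 5.1 holds in each of the following cases.*

*(i) With $A=0$, if $\lambda_n$ is bounded away from zero.*

*(ii) With $A=1/2$, if $\lambda_n$ is the maximum likelihood standard deviation multiplied by a factor bounded away from zero.*

*(iii) With $A=s/d$, if there are $p>0$, $z<\infty$ and $n_1$ such that*
$$
\mu\big(\{|f-f_n|\le z\lambda_n\sigma_n\}\big)\ge p
\qquad\text{for all }f\in\mathcal F_\alpha(L),\ n\ge n_1 .
\tag{5}
$$

*Proof.* See Appendix C.4. ∎

Case (ii) includes standard EI and tcGP, whose scale factor is constrained to a compact interval. Condition (5) is much weaker than global calibration. For instance, it holds with $p=1/4$ if the law of $\hat F_n(f(X)\mid X)$, for $X\sim\mu$, is always within Kolmogorov distance $1/4$ of the uniform law. In this predictive family, a guarantee of global calibration is therefore incompatible with geometric convergence.

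### 5.2 Minima Sharper than the Kernel

When $\alpha<\nu$, the scale needed near the minimizer grows as the search contracts. Such a scale draws the evaluations to the rest of the domain. No choice of error distribution avoids this.

**Theorem 5.3.** *Let $0<\alpha<\nu$, and let $L$ be large enough. Consider a deterministic algorithm that starts from a fixed design of size $n_0\ge1$ and maximizes EI for the predictive variable $f_n(x)+\sigma_n(x)T_n$. The law of $T_n$ may be any integrable law that depends on $\mathcal D_n$ but not on $x$, provided that the maximum of EI is positive. Then*
$$
\mathcal R_n\ge c\,n^{-\alpha\nu/(d(\nu-\alpha))}\qquad\text{for all }n\ge n_0 .
$$
*The same bound holds if $X_{n+1}$ minimizes $f_n-b_n\sigma_n$, for any data-dependent $b_n\in\mathbb R$.*

*Proof.* See Appendix C.5. ∎

## 6. Discussion and Limitations

For $\nu<\alpha<2\nu+d$, occurrence calibration at the current best value gives EI a geometric rate, which maximum likelihood and global calibration cannot provide. This supports the goal-oriented approach of Pion & Vazquez (2026). It also indicates that the calibration threshold should follow the optimizer, with no floor on the scale. Theorem 5.3 suggests pairing the method with a rough kernel, since recalibration can correct $\nu<\alpha$ but cannot correct $\nu>\alpha$.

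Theorem 4.1 does not cover a quadratic minimum with the Matérn-5/2 kernel. Theorem 5.3 applies to that case, but its hard instances depend on $n$, so it does not determine the rate on a fixed smooth function. The cases $\alpha=\nu$ and $\alpha\ge2\nu+d$ are not treated. The lower bounds are worst-case statements for deterministic rules, and Theorem 5.1 holds along a subsequence. We assume exact evaluations and exact maximization of EI. The constants are not optimized and may grow quickly with $d$. We report no experiments, and the practical choice of $K$ remains to be studied.

## References

Allen, S., Koh, J., Segers, J., and Ziegel, J. Tail calibration of probabilistic forecasts. *J. Amer. Statist. Assoc.*, 120:2796–2808, 2025.

Bartlett, P. L., Gabillon, V., and Valko, M. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.

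Bull, A. D. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.*, 12:2879–2904, 2011.

de Freitas, N., Smola, A., and Zoghi, M. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

Deshpande, S., Marx, C., and Kuleshov, V. Online calibrated and conformal prediction improves Bayesian optimization. *AISTATS*, 2024.

Hangelbroek, T., Narcowich, F. J., and Ward, J. D. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 42, 2010.

Jetter, K., Stöckler, J., and Ward, J. D. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68, 1999.

Jones, D. R. A taxonomy of global optimization methods based on response surfaces. *J. Global Optim.*, 21:345–383, 2001.

Jones, D. R., Schonlau, M., and Welch, W. J. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 13:455–492, 1998.

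Liu, Y. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.

Mockus, J., Tiesis, V., and Zilinskas, A. The application of Bayesian methods for seeking the extremum. *Towards Global Optimisation*, 2:117–129, 1978.

Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

Nitsche, J. A. and Schatz, A. H. Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, 28:937–958, 1974.

Petit, S. J., Bect, J., and Vazquez, E. Relaxed Gaussian process interpolation: a goal-oriented approach to Bayesian optimization. *J. Mach. Learn. Res.*, 26(195):1–70, 2025.

Pion, A. and Vazquez, E. Design-marginal calibration of Gaussian process predictive distributions: Bayesian and conformal approaches. arXiv:2512.05611, 2025.

Pion, A. and Vazquez, E. Goal-oriented lower-tail calibration of Gaussian processes for Bayesian optimization. *ICML*, 2026.

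Shekhar, S. and Javidi, T. Gaussian process bandits with adaptive discretization. *Electron. J. Stat.*, 12, 2018.

Stanton, S., Maddox, W., and Wilson, A. G. Bayesian optimization with conformal prediction sets. *AISTATS*, 2023.

Stein, E. M. *Harmonic Analysis*. Princeton University Press, 1993.

Stein, M. L. The screening effect in kriging. *Ann. Statist.*, 30:298–323, 2002.

Tran-The, H., Gupta, S., Rana, S., and Venkatesh, S. Bayesian optimistic optimisation with exponentially decaying regret. *ICML*, 2021.

Vazquez, E. and Bect, J. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 140:3088–3095, 2010.

Vazquez, E. and Petit, S. J., 2026. Theorem 6.3, as reported in Liu (2027).

Wang, J., Wang, H., Chiang, N.-Y., Mueller, J., Hartland, T., and Petra, C. G. On the cumulative regret of efficient global optimization. arXiv:2603.25311, 2026.

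Wu, Z. and Schaback, R. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 13:13–27, 1993.

# Appendices

Appendix A establishes the kriging estimates. Appendix B proves Theorem 4.1, and Appendix C proves the lower bounds.

## A. Kriging on Graded Designs

For a finite nonempty set $S$, let $V_S=\{v\in\mathcal H:v|_S=0\}$. Let $u_S$ be the kriging interpolant of $u$ on $S$, and let $\sigma_S$ be the kriging standard deviation. We use two standard facts. For $u\in\mathcal H$, the error $u-u_S$ is the orthogonal projection of $u$ onto $V_S$. Moreover,
$$
\sigma_S(x)=\sup\{|v(x)|:v\in V_S,\ \|v\|\le1\}\le C .
\tag{6}
$$
A change of variables in the Fourier integral also gives
$$
\|u(\cdot/R)\|\le CR^{-\nu}\|u\|,\qquad 0<R\le\sqrt d .
\tag{7}
$$
We write $\chi_R=\chi(\cdot/R)$, $\theta=\min(\nu,1)/2$, and $\|\cdot\|_p$ for the $L^p(\mathbb R^d)$ norm.

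### A.1 Bounds on the Standard Deviation

**Lemma A.1.** *(i) For all $x$, $\sigma_S(x)\ge c\min(1,\operatorname{dist}(x,S))^\nu$.*

*(ii) There is an integer $q_0\ge2$ with the following property. Let $Q$ be a cube of side $h\le1$, partitioned into $q^d$ equal cells with $q\ge q_0$. If at least half of the cells contain a point of $S$, then*
$$
\sigma_S(x)\le Ch^{\nu-\theta}\operatorname{dist}(x,S)^\theta,\qquad x\in Q,
$$
*where $C$ does not depend on $q$.*

*Proof.* For (i), put $h=\min(1,\operatorname{dist}(x,S))$. If $h>0$, apply (6) and (7) to $\chi(2(\cdot-x)/h)\in V_S$.

For (ii), consider first the polynomials $P$ of degree at most $\lfloor\nu\rfloor$ with supremum norm one on the unit cube. They form a compact set, and none vanishes on a set of positive measure. Hence there is $c_0>0$ such that each satisfies $|P|>2c_0$ on more than half of the cube. That set meets an occupied cell. Since the gradients are uniformly bounded, $|P|\ge c_0$ throughout this cell if $q\ge q_0$, for a suitable $q_0$. After rescaling, every polynomial of this degree satisfies
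$$
\sup_Q|P|\le C\max_{S\cap Q}|P| .
\tag{8}
$$

Let $v\in V_S$ with $\|v\|\le1$. Write $v=v_1+v_2$, where $v_1$ contains the frequencies $|\omega|\le1/h$, and set $j=\lfloor\nu\rfloor+1$. The Cauchy–Schwarz inequality in the Fourier inversion formula gives
$$
\|\nabla^jv_1\|_\infty\le Ch^{\nu-j},\qquad
\|v_2\|_\infty\le Ch^\nu,\qquad
|v_2(x)-v_2(y)|\le Ch^{\nu-\theta}|x-y|^\theta .
$$
Let $P$ be the Taylor polynomial of $v_1$ of degree $j-1$ at the center of $Q$. Let $Q'$ be the concentric ball of radius $2\sqrt d\,h$. On $Q'$, the function $v-P$ is bounded by $Ch^\nu$ and has $\theta$-Hölder constant at most $Ch^{\nu-\theta}$.

Since $v$ vanishes on $S$, (8) gives $\sup_Q|P|\le Ch^\nu$. Equivalence of norms on polynomials then gives $|\nabla P|\le Ch^{\nu-1}$ on $Q'$. Thus $v$ has $\theta$-Hölder constant at most $Ch^{\nu-\theta}$ on $Q'$. The point of $S$ nearest to $x\in Q$ lies in $Q'$, and (6) concludes the proof. ∎

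### A.2 Graded Designs

In the rest of this appendix and in Appendix B, we translate coordinates so that $x^*=0$. We write $|x|_r=\max(|x|,r)$.

Given $\eta\in(0,1/8)$, the *grading radius* of $S\subset\mathbb X$ is
$$
r(S)=\sup\{\operatorname{dist}(x,S)/\eta:\ x\in\mathbb X,\ \operatorname{dist}(x,S)>\eta|x|\}.
\tag{9}
$$
It is positive, because points $x\ne0$ close enough to $0$ satisfy the constraint. It does not increase when points are added. With $r=r(S)$, the definition gives
$$
\operatorname{dist}(x,S)\le\eta|x|_r\quad\text{for all }x\in\mathbb X,
\tag{10}
$$
$$
\operatorname{dist}(y,S)\ge\eta r/2\quad\text{for some }y\in\mathbb X\cap B(0,r).
\tag{11}
$$
In Appendices A and B, constants never depend on $\eta$, $r$ or $K$.

**Lemma A.2.** *Let $\eta$ be small enough and $r=r(S)\le1$. Let $S'$ be either $S$ or $S$ with one point removed. For $x\in\mathbb X$, we have $\operatorname{dist}(x,S')\le C\eta|x|_r$ and*
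$$
\sigma_{S'}(x)\le C(\eta|x|_r)^{\nu-\theta}\operatorname{dist}(x,S')^\theta\le C(\eta|x|_r)^\nu .
$$

*Proof.* Take a cube $Q\subset\mathbb X$ of side $5q_0\eta|x|_r$ that contains $x$, and partition it into $q_0^d$ cells. For small $\eta$, we have $|y|_r\le2|x|_r$ on $Q$. Applying (10) at the cell centers shows that every cell has a point of $S$ in its interior. At least half of the cells therefore meet $S'$, and Lemma A.1(ii) applies. ∎

### A.3 A Local Error Estimate

The usual bound is $|f-f_S|\le\|f\|\sigma_S$. The next lemma replaces $\|f\|$ by a factor that is small near the minimizer. Set $a=\alpha-\nu$.

**Lemma A.3.** *Let $f\in\mathcal F_\alpha(L)$ with $\nu<\alpha<2\nu+d$. In the setting of Lemma A.2, with $\eta$ small enough,*
$$
|f(x)-f_{S'}(x)|\le C|x|_r^{a}\,\sigma_{S'}(x)\le C\eta^\nu|x|_r^\alpha,\qquad x\in\mathbb X .
$$

*Proof.* Put $g=f-f^*$. By (3) and (7), $\|\zeta(\cdot/R)\,g\|\le CR^a$. Summing over $R,R/2,R/4,\dots$ gives
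$$
\|\chi_Rg\|\le CR^a,\qquad 0<R\le\sqrt d .
\tag{12}
$$
The function $\tilde f=f^*\chi_{\sqrt d}+\chi_{\sqrt d}\,g$ equals $f$ on $\mathbb X$ and has norm at most $C$. Let $e=\tilde f-f_{S'}$, so that $\|e\|\le C$, and define
$$
M=\sup_{r\le R\le\sqrt d}R^{-a}\|\chi_Re\|<\infty .
$$
Since $\chi_Re\in V_{S'}$, taking $R=|x|_r$ in (6) gives
$$
|e(x)|\le M|x|_r^a\,\sigma_{S'}(x),\qquad x\in\mathbb X .
\tag{13}
$$
It remains to prove that $M\le C$.

For $R\ge1/(8L)$, multiplication by $\chi_R$ is uniformly bounded on $\mathcal H$, so $R^{-a}\|\chi_Re\|\le C$. Now fix $r\le R<1/(8L)$, so that $B(0,8R)\subset\mathbb X$. By (6) and Lemma A.2, every $u\in V_{S'}$ supported in $B(0,8R)$ satisfies
$$
\|u\|_2\le C\eta^\nu R^s\|u\|,\qquad \|u\|_1\le CR^{\nu+d}\|u\| .
\tag{14}
$$

**Commuting with the cutoff.** For every $\varepsilon>0$ and all $y,z\ge0$, we have $|y^s-z^s|\le\varepsilon z^s+C_\varepsilon|y-z|^s$. Since $W^{1/s}$ is Lipschitz,
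$$
|W(\omega)-W(\omega')|\le\varepsilon W(\omega')+C_\varepsilon|\omega-\omega'|^s .
$$
Let $\Gamma u=\Lambda(\chi_Ru)-\chi_R\Lambda u$. Its Fourier transform is a constant multiple of
$$
\int\big(W(\omega)-W(\omega')\big)\,\hat\chi_R(\omega-\omega')\,\hat u(\omega')\,d\omega' .
$$
Young's inequality yields $\|\Gamma u\|_2\le C\varepsilon\|u\|+C_\varepsilon R^{-s}\|u\|_2$. For $u$ as in (14), it follows that
$$
\|\Gamma u\|_2\le\tau\|u\|,\qquad \tau=C\varepsilon+C_\varepsilon\eta^\nu .
$$
We can make $\tau$ arbitrarily small by choosing $\varepsilon$ and then $\eta$. Take $\tau\le1$, so that $\|\chi_Ru\|\le2\|u\|$.

Set $w=\chi_{4R}e$ and $v=\chi_R^2e$. Then $\chi_Rw=\chi_Re$, $v=\chi_R^2w$ and $\|v\|\le4\|w\|$. With $(\cdot,\cdot)$ denoting the $L^2$ inner product,
$$
\|\chi_Re\|^2-\langle w,v\rangle
=\big(\Gamma w,\Lambda(\chi_Rw)\big)-\big(\Lambda w,\Gamma(\chi_Rw)\big)
\le4\tau\|w\|^2 .
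\tag{15}
$$

**Contribution of distant points.** The function $W^2$ is a symbol of order $2s$, uniformly in the lengthscales. Away from the origin, its inverse Fourier transform is therefore a function bounded by $C|x|^{-d-2s}$ (E. M. Stein, 1993, Chapter VI, §4, Proposition 1). Since $v$ is supported in $B(0,2R)$, every $u\in\mathcal H$ that vanishes on $B(0,4R)$ satisfies
$$
|\langle u,v\rangle|\le C\|v\|_1\int_{|y|>4R}|y|^{-d-2s}|u(y)|\,dy .
\tag{16}
$$
Because $v\in V_{S'}$, we have $\langle e,v\rangle=\langle\tilde f,v\rangle$. Hence
$$
\langle w,v\rangle=\langle\chi_{4R}g,v\rangle+f^*\langle\chi_{\sqrt d},v\rangle+\langle u,v\rangle,
\qquad
u=(\chi_{\sqrt d}-\chi_{4R})g-(1-\chi_{4R})e .
$$
The first term is at most $CR^a\|v\|$ by (12). The second is at most $C\|v\|_1$, since $\Lambda^2\chi_{\sqrt d}$ is bounded.

For the third term, (13) and Lemma A.2 give $|u(y)|\le C(1+\eta^\nu M)|y|^\alpha$ on $\mathbb X$. The same bound holds outside $\mathbb X$, where $|u|\le C$ and $|y|\ge1/L$. Since $\alpha<2s$, the integral in (16) is at most $C(1+\eta^\nu M)R^{\alpha-2s}$.

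We have $\nu+d+\alpha-2s=a$ and $a<\nu+d$. Using (14), we obtain
$$
|\langle w,v\rangle|\le C(1+\eta^\nu M)R^a\|w\| .
\tag{17}
$$

**Conclusion.** Insert $\|w\|\le M(4R)^a$ in (15) and (17), divide by $R^{2a}$, and take the supremum over $R$. This gives
$$
M^2\le C+C(\tau+\eta^\nu)M^2+CM .
$$
For small $\tau$ and $\eta$, the middle term is at most $M^2/2$. Hence $M\le C$. ∎

## B. Proof of Theorem 4.1

We first record elementary bounds, uniform in $\beta\in[\beta_0,\beta_1]$. Write $\Delta=f_n(x)-m_n$ and $v=\lambda_n\sigma_n(x)$. For every $z>0$ and $N>0$,
$$
\rho_n(x)\le(-\Delta)_++Cv,
\qquad\qquad
\rho_n(x)\ge c_zv\quad\text{if }\Delta\le zv,
\tag{18}
$$
$$
\Theta_\beta(-z)\le C_Nz^{-N},
\qquad\qquad
\rho_n(x)\le C_Nv^{N+1}\Delta^{-N}\quad\text{if }\Delta>0 .
\tag{19}
$$
These hold because $T_\beta$ has uniformly bounded moments of each order, and a density uniformly bounded below on compact sets.

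Let $S_n=\{X_1,\dots,X_n\}$, and set
$$
r_n=r(S_n),\qquad h_n=\eta r_n,\qquad \lambda_n^\circ=r_n^\alpha/h_n^\nu .
$$
In Steps 1–3, $\eta$ is any small enough number and we assume $r_{n_0}\le1$. Step 4 fixes $\eta$ in terms of $K$.

**Step 1: Predicted gaps.** Applying (10) at the origin gives
$$
0\le m_n-f^*\le Ch_n^\alpha\le C\eta^\nu r_n^\alpha .
\tag{20}
$$
Let $\bar f$ be $f_n$ or one of the $f_{n,-i}$. For small $\eta$, (2), (20) and Lemma A.3 imply, on $\mathbb X$,
$$
-C\eta^\nu r_n^\alpha\le\bar f(x)-m_n\le C|x|_{r_n}^\alpha,
\qquad
\bar f(x)-m_n\ge c|x|^\alpha\quad\text{if }|x|\ge r_n .
\tag{21}
$$

**Step 2: A large enough scale makes EI fill gaps.** Suppose that $\lambda_n\ge\lambda_n^\circ$, that is, $r_n^\alpha\le\lambda_nh_n^\nu$. The point $y$ in (11) satisfies $\sigma_n(y)\ge ch_n^\nu$ by Lemma A.1(i). By (21), $f_n(y)-m_n\le Cr_n^\alpha\le C\lambda_n\sigma_n(y)$. Both parts of (18) then give
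$$
c\lambda_nh_n^\nu\le\rho_n(X_{n+1})\le C\eta^\nu\lambda_nh_n^\nu+C\lambda_n\sigma_n(X_{n+1}) .
\tag{22}
$$
For small $\eta$, it follows that $\sigma_n(X_{n+1})\ge ch_n^\nu$. In particular, $X_{n+1}\notin S_n$. By Lemma A.2, for every $M\ge1$,
$$
|X_{n+1}|\le Mr_n\quad\Longrightarrow\quad\operatorname{dist}(X_{n+1},S_n)\ge c_Mh_n .
\tag{23}
$$

**Step 3: The LOO statistic at small scales.** Suppose that $\lambda_j\ge\lambda_j^\circ$ for $n_0\le j<n$. The initial points are $1/q$-separated, and $h_{n_0}\le\sqrt d/(2q)$. Since $r_j$ and $h_j$ are nonincreasing, (23) shows that, for every $M\ge1$,
$$
\text{the points of }S_n\cap B(0,Mr_n)\text{ are }c_Mh_n\text{-separated.}
\tag{24}
$$
In particular, $B(0,r_n)$ contains at most $C\eta^{-d}$ design points.

For $j\ge0$, let $I_j$ be the set of indices $i\le n$ with $2^jr_n<|X_i|\le2^{j+1}r_n$. For $i\in I_j$, write the distance from $X_i$ to its nearest neighbor as $2^jh_nu_i$. Lemma A.2 gives
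$$
u_i\le C,\qquad \sigma_{n,-i}(X_i)\le C(2^jh_n)^\nu u_i^\theta .
$$
For $\lambda\le\lambda_n^\circ$, (21) therefore yields
$$
\frac{f_{n,-i}(X_i)-m_n}{\lambda\,\sigma_{n,-i}(X_i)}\ge c\,2^{ja}u_i^{-\theta}.
$$
By (19) with $N=d/\theta$, the $i$-th term of $\hat\kappa_n(\lambda)$ is at most $C2^{-jad/\theta}u_i^d$.

The open balls with centers $X_i$ and radii $2^jh_nu_i/2$, for $i\in I_j$, are disjoint and lie in $B(0,C2^jr_n)$. Comparing volumes gives $\sum_{i\in I_j}u_i^d\le C\eta^{-d}$. Summing over $j$, we obtain, for all $\lambda\le\lambda_n^\circ$,
$$
\hat\kappa_n(\lambda)\le\#\big(S_n\cap B(0,r_n)\big)+C\eta^{-d}<C_*\eta^{-d}.
\tag{25}
$$
The constant $C_*$ does not depend on $\eta$ or $K$, and we may assume $C_*\ge d^{d/2}$.

**Step 4: Induction.** Set
$$
\eta=(C_*/K)^{1/d}.
$$
This is small enough when $K\ge K_0$. Moreover, $r_{n_0}\le\sqrt d/(2q\eta)\le1$, because $q\ge K^{1/d}$.

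Assume that $\lambda_j\ge\lambda_j^\circ$ for $n_0\le j<n$, which is vacuous for $n=n_0$. By (25), $\hat\kappa_n<K$ on $(0,\lambda_n^\circ]$. The function $\hat\kappa_n$ is continuous and tends to $n/2>K$ as $\lambda\to\infty$. Thus (4) has a solution, and every solution exceeds $\lambda_n^\circ$. By induction, (22)–(25) hold for all $n\ge n_0$.

**Step 5: Upper bound on the scale.** Let $r_n\le R\le1/(2L)$. By (10), the set $\{5R/4\le|x|\le7R/4\}$ is covered by balls of radius $2\eta R$ centered at design points in $\{R<|x|\le2R\}$. Hence
$$
\#\big(S_n\cap\{R<|x|\le2R\}\big)\ge c\eta^{-d}\ge c_1K .
\tag{26}
$$
Let $J=\lceil3/c_1\rceil$ and $M_0=2^JL\sqrt d$. The ball $B(0,M_0r_n)$ contains at least $3K$ design points. Indeed, if $2^Jr_n\le1/L$, it contains $J$ disjoint shells to which (26) applies. Otherwise it contains $\mathbb X$, and $n\ge3K$.

By (24) with $M=M_0+1$, each of these points is at distance at least $ch_n$ from its nearest neighbor. Lemma A.1(i) and (21) give
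$$
\sigma_{n,-i}(X_i)\ge ch_n^\nu,\qquad f_{n,-i}(X_i)-m_n\le Cr_n^\alpha .
$$
Therefore $\hat\kappa_n(\lambda)\ge3K\,\Theta_{\beta_n}(-C\lambda_n^\circ/\lambda)$. Since $\Theta_\beta(0)=1/2$ and the densities are uniformly bounded, this exceeds $K$ once $\lambda/\lambda_n^\circ$ exceeds a constant. We conclude that
$$
\lambda_n^\circ<\lambda_n\le C\lambda_n^\circ .
$$
Combining this with Lemma A.2 gives
$$
\lambda_n\sigma_n(x)\le Cr_n^a|x|_{r_n}^\nu,\qquad x\in\mathbb X .
\tag{27}
$$

**Step 6: Contraction.** Let $|x|=Mr_n$ with $M\ge1$. By (19), (21) and (27),
$$
\rho_n(x)\le C_Nr_n^\alpha M^{\nu-aN}.
$$
Choose $N>\nu/a$. Since (22) gives $\rho_n(X_{n+1})\ge cr_n^\alpha$, there is a constant $M_1\ge1$ such that
$$
|X_{n+1}|\le M_1r_n .
\tag{28}
$$

Consider the iterations at which $r_n\in(R/2,R]$, for a given $R$. By (23) and (28), the points selected at these iterations lie in $B(0,M_1R)$ and are $c\eta R$-separated. There are thus at most $C\eta^{-d}\le CK$ such iterations. Since $r_{n_0}\le1$ and $n_0\le CK$,
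$$
r_n\le C\exp(-cn/K).
\tag{29}
$$
Part (i) follows from (20), (29) and $h_n\le CK^{-1/d}r_n$, together with the bound $p_{m_n}\le Ch_n^d$ given by (2). For part (ii), the initial design contributes at most $CK$. By (28) and (29), the remaining evaluations contribute at most $C\sum_nr_n^\alpha\le CK$.

**Step 7: Occurrence calibration.** By (25), $B(0,r_n)$ contains fewer than $K$ design points. By Step 5, $B(0,M_0r_n)$ contains more than $K$. Hence
$$
r_n^\alpha/L\le t_n-f^*\le Cr_n^\alpha ,
$$
and $p_{t_n}\le Cr_n^d\le C\exp(-cn/K)$.

Let $t=f^*+R^\alpha\ge t_n$, so that $R\ge cr_n$, and put $\bar R=\min(R,1)$. The two growth bounds on $f$ give $c\bar R^d\le p_t\le C\bar R^d$.

For a small constant $\varepsilon$ and small $\eta$, Lemma A.3 shows that, on $B(0,\varepsilon\bar R)\subset\mathbb X$,
$$
f_n\le f^*+C(\varepsilon^\alpha+\eta^\nu)R^\alpha\le t .
$$
Thus $\hat F_n(t\mid\cdot)\ge1/2$ on this ball, and its integral is at least $c\bar R^d$.

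For $|x|\ge C'R$, with $C'$ a large constant, (21) gives $f_n(x)-t\ge c|x|^\alpha$. By (19) and (27), $\hat F_n(t\mid x)\le C_N(R/|x|)^{aN}$. Taking $N>d/a$ shows that the integral of $\hat F_n(t\mid\cdot)$ over $\mathbb X$ is at most $CR^d$. It is also at most one. This proves (iii). ∎

## C. Proofs of the Lower Bounds

Throughout this appendix, $\mathbf e$ is a fixed unit vector.

### C.1 Hiding a Minimum in an Unvisited Ball

**Lemma C.1.** *Let $M\ge1$ and $\delta\in(0,1]$. Let $G:\mathbb R^d\to[0,\infty)$ be continuous and locally in $H^s$, with $G(u)=|u|^\alpha$ for $|u|\ge M$. For $x_0\in[1/4,3/4]^d$ and $0<r\le1$, put $F=r^\alpha G((\cdot-x_0)/r)$.*

*Suppose that the first $n$ evaluations of a deterministic algorithm run on $F$ avoid a ball $B(y,\delta r)\subset\mathbb X\cap B(x_0,Mr)$. Then $\mathcal R_n\ge r^\alpha$ whenever $L$ exceeds a constant depending only on $G,M,\delta,d,\nu,\alpha$.*

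*Proof.* Let $\psi=\chi(2(\cdot-y)/(\delta r))$, and define
$$
f=(1-\psi)F+\psi\cdot\big(|\cdot-y|^\alpha-r^\alpha\big).
$$
The algorithm makes the same first $n$ observations on $f$ as on $F$. These are nonnegative, whereas $f(y)=-r^\alpha$. It remains to check that $f\in\mathcal F_\alpha(L)$, with $x^*=y$.

The distance from $y$ to the boundary of $\mathbb X$ is at least $\max(\delta r,1/4-Mr)\ge\delta/(8M)$. We have
$$
f+r^\alpha=(1-\psi)(F+r^\alpha)+\psi|\cdot-y|^\alpha,
\qquad
F+r^\alpha\ge(2M)^{-\alpha}|\cdot-y|^\alpha ,
$$
which gives (2).

For (3), consider the rescaled function at radius $R$ on the support of $\zeta$, where $1/2\le|u|\le2$. If $R\le\delta r/4$, it equals $|u|^\alpha$. If $R\ge4Mr$, it equals $|u+(y-x_0)/R|^\alpha+(r/R)^\alpha$, with $|y-x_0|/R\le1/4$. In both cases its derivatives are uniformly bounded. In the remaining case, $R/r$ lies in a fixed compact interval. The rescaled function is then a bounded translate and dilate of $G$, multiplied by a smooth function, plus a smooth function, both with uniformly bounded derivatives on this annulus. The $H^s$ norm in (3) is therefore uniformly bounded. ∎

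When $\alpha>\nu$, the function $G(u)=|u|^\alpha$ is locally in $H^s$, by the argument for (12).

### C.2 Proof of Proposition 4.2

For (i), let $R_j=8^{-j-1}$ and let $y_0$ be the center of $\mathbb X$. We construct
$$
f(x)=\sum_{j\ge0}R_j^\alpha\Big(1-\chi\big((x-y_j)/R_j\big)\Big),
\qquad
y_j\in\{y_{j-1}\pm R_{j-1}\mathbf e/2\}.
$$
The two candidates for $B(y_j,2R_j)$ are disjoint and lie in $B(y_{j-1},R_{j-1})$. When the algorithm selects $X_j$, choose $y_j$ so that $X_j\notin B(y_j,2R_j)$. The value $f(X_j)$ then does not depend on later choices, and it is at least $R_j^\alpha$. Thus $m_n\ge R_n^\alpha$.

The limit $x^*=\lim y_j$ satisfies $|x^*-y_j|\le4R_j/7$. The $j$-th term of $f$ vanishes on $B(x^*,3R_j/7)$ and equals $R_j^\alpha$ outside $B(x^*,3R_j)$. This gives $f^*=0$ and (2). On an annulus of radius $r$ around $x^*$, the only nonconstant terms are the boundedly many with $R_j$ comparable to $r$. The constant terms sum to $O(r^\alpha)$. This gives (3).

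For (ii), run icGP on $F=|\cdot-x_0|^\alpha$, where $x_0$ is the center of $\mathbb X$. Apply Appendix B with the constants of a fixed class containing $F$. By (26), $n\ge c_1K(\log_2(1/r_n)-C)$. Hence
$$
h_n\ge cK^{-1/d}\exp(-Cn/K).
$$
By (24), for a small constant $\delta$, one of the two balls $B(x_0\pm2\delta h_n\mathbf e,\delta h_n)$ contains no design point. Lemma C.1, with $r=h_n$ and $M=1$, gives $\mathcal R_n\ge h_n^\alpha$. ∎

### C.3 Proof of Theorem 5.1

Run the strategy on $F$, and take $x_0$ as the origin. Fix $\eta$ small enough for Lemmas A.2 and A.3 and for (21), applied to $F$. Let $r_n=r(S_n)$ and $r=\min(r_n,1)$.

By (11), there is an unvisited ball of radius $\eta r/(8\sqrt d)$ inside $\mathbb X\cap B(0,(\sqrt d+1)r)$. Lemma C.1 gives $\mathcal R_n\ge\min(r_n,1)^\alpha$. It is therefore enough to derive a contradiction from $r_n=o(n^{-\xi})$. Constants below may depend on the strategy.

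Set $R=n^{1/d-\xi}$. For large $n$, we have $r_n\le R\le1/2$. The definition of $\xi$ gives $R^a=n^{-A-\nu/d}$, so
$$
R^\alpha=n^{-A}n^{-\xi\nu}\le C\lambda_nn^{-\xi\nu}.
\tag{30}
$$
By a volume argument, $B(0,R)$ contains a point $y$ at distance at least $cRn^{-1/d}=cn^{-\xi}$ from $S_n$. Thus $\sigma_n(y)\ge cn^{-\xi\nu}$. The bounds (21) hold for any design with $r_n\le1$, and give $f_n(y)-m_n\le CR^\alpha$. By (18) and (30),
$$
\max_{\mathbb X}\rho_n\ge c\lambda_nn^{-\xi\nu}.
$$
For $|x|\le2r_n$, on the other hand, (18), (21), (30) and Lemma A.2 give
$$
\rho_n(x)\le Cr_n^\alpha+C\lambda_nr_n^\nu=o(\lambda_nn^{-\xi\nu}).
$$
Hence $|X_{n+1}|>2r_n$ for all large $n$.

Every point $x$ satisfying the constraint in (9) has $|x|<r_n$ and $\operatorname{dist}(x,S_n)\le\eta r_n$. Adding $X_{n+1}$ does not change its distance to the design, so $r_{n+1}=r_n$. The sequence $(r_n)$ is thus eventually constant and positive. This contradicts $r_n\to0$. ∎

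### C.4 Proof of Corollary 5.2

Case (i) is immediate. In case (ii), the maximum likelihood variance is $\|f_n\|^2/n$. At least one initial observation of $F$ is nonzero, and $\|f_n\|\ge c\max_i|Z_i|$. Hence $\liminf_n n^{1/2}\lambda_n>0$.

For case (iii), fix a large $n$ and run the strategy on $F$. Constants may depend on $p$. Given a small $\varepsilon>0$, partition $\mathbb X$ into $\lceil(n/\varepsilon)^{1/d}\rceil^d$ equal cells. Discard the cells that contain a design point or meet $B(x_0,\varepsilon)$.

In each remaining cell, place a rescaled copy of a fixed smooth nonnegative function that is supported in the interior of the cell and equals one on a fraction $1-\varepsilon$ of it. Let $\phi$ be the sum of these copies. For small $\varepsilon$, we have $\mu(\{\phi=1\})\ge1-p/2$. The derivatives of $\phi$ of order $j$ are $O(n^{j/d})$. Interpolation between integer orders gives $\|\phi\|_{H^s}\le Cn^{s/d}$.

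Fix an integer $J>2/p$ and set $u=\varepsilon'n^{-s/d}$. Take $L$ such that $F\in\mathcal F_\alpha(L-1)$. Since $\phi\ge0$ vanishes on $B(x_0,\varepsilon)$, the functions $F+ju\phi$, for $1\le j\le J$, belong to $\mathcal F_\alpha(L)$ when the constant $\varepsilon'$ is small enough. They all produce the same data $\mathcal D_n$ as $F$, and hence the same prediction intervals.

Suppose that $2z\lambda_n\sup\sigma_n<u$. At each point of $\{\phi=1\}$, the interval in (5) then contains the value of at most one of these $J$ functions. One of them is therefore covered on a set of measure at most $1/J+p/2<p$, contrary to (5). Since $\sigma_n\le C$, it follows that $\liminf_n n^{s/d}\lambda_n>0$. ∎

### C.5 Proof of Theorem 5.3

**Reduction to confidence bounds.** We first show that an EI maximizer minimizes a lower confidence bound. A similar relation is classical for the probability of improvement (Jones, 2001).

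Let $x$ maximize EI at iteration $j$, and let $\mathcal E=\{m_j-f_j(x)-\sigma_j(x)T_j>0\}$. This event has positive probability. Put $b_j=-\mathsf E[T_j\mid\mathcal E]$. For every $y\in\mathbb X$, restricting the expectation to $\mathcal E$ gives
$$
\rho_j(y)\ge\mathsf P(\mathcal E)\big(m_j-f_j(y)+b_j\sigma_j(y)\big),
$$
with equality at $y=x$. Hence $x$ minimizes $f_j-b_j\sigma_j$. It suffices to treat rules of this form.

**Construction of the objective.** Fix $n\ge n_0$ and set
$$
r=\varepsilon\,n^{-\nu/(d(\nu-\alpha))}\le\varepsilon\,n^{-1/d},
$$
where $\varepsilon$ is a small constant. The other constants below do not depend on $\varepsilon$. Choose $x_0\in[1/4,3/4]^d$ at distance at least $cn^{-1/d}$ from the initial design. For small $\varepsilon$, the ball $B(x_0,8r)$ lies in $\mathbb X$ and contains no initial point.

Define
$$
G_0(u)=(1-\chi(u/4))\,|u|^\alpha,\qquad G_\pm(u)=G_0(u)+\chi(u\mp2\mathbf e).
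$$
Let $F_0$ and $F_\pm$ be the corresponding functions in Lemma C.1, with $M=8$.

Run the algorithm on $F_0$. If its first $n$ evaluations avoid $B(x_0,4r)$, Lemma C.1 gives $\mathcal R_n\ge r^\alpha$, as required. Otherwise, consider its first evaluation in this ball. The functions $F_+-F_0$ and $F_--F_0$ are nonzero on disjoint subsets of the ball, so one of them vanishes at that point. Let $F$ be the corresponding function $F_\pm$.

Now run the algorithm on $F$. Its first evaluation in $B(x_0,4r)$ is unchanged and returns $0=\min F$. Let $Q$ be the cube of side $r/\sqrt d$ centered at $x_0\pm2r\mathbf e$, with the chosen sign. Then $F=r^\alpha$ on $Q$, and $m_j=0$ whenever $X_{j+1}\in Q$.

Decomposing $F$ over dyadic annuli down to radius $r$, and using (7) and $\alpha<\nu$, we obtain
$$
\big\|\chi((\cdot-x_0)/\sqrt d)\,F\big\|\le H,\qquad H=Cr^{\alpha-\nu}.
$$
Thus $|F-f_j|\le H\sigma_j$ on $\mathbb X$ for all $j$. We also have $0\le F\le C$ on $\mathbb X$.

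**Counting evaluations in $Q$.** Partition $Q$ into $q^d$ equal cells, with $q\ge q_0$ even. Suppose that at least half of the cells are occupied at an iteration $j<n$, and that $x=X_{j+1}\in Q$. Lemma A.1(ii) gives $\sigma_j(x)\le Cr^\nu$. By a volume argument and Lemma A.1(i), some $y\in\mathbb X$ has $\sigma_j(y)\ge cn^{-\nu/d}$. For small $\varepsilon$, it follows that $\sigma_j(y)\ge4\sigma_j(x)$.

Comparing the confidence bounds at $x$ and $y$ gives
$$
(b_j-H)\sigma_j(y)-(b_j+H)\sigma_j(x)\le F(y)-F(x)\le C .
$$
If $b_j\ge3H$, then $b_j+H\le2(b_j-H)$, and the left-hand side is at least $H\sigma_j(y)\ge c\,\varepsilon^{\alpha-\nu}$. This is impossible for small $\varepsilon$, so $b_j<3H$.

At the best observed point, the confidence bound equals $m_j=0$. Hence $f_j(x)\le b_j\sigma_j(x)$, and
$$
r^\alpha=F(x)\le(H+b_j)\sigma_j(x)\le4H\sigma_j(x).
$$
Thus $\sigma_j(x)\ge cr^\nu$. Lemma A.1(ii) then gives $\operatorname{dist}(x,S_j)\ge cr$, with $c$ independent of $q$.

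Once half of the cells are occupied, at most $N_0$ further evaluations can therefore fall in $Q$ up to iteration $n$, where $N_0$ does not depend on $q$. Choose $q$ with $q^d/2>N_0$. Each evaluation occupies at most one new cell, so some cell is still empty after $n$ evaluations. Lemma C.1, with $\delta=1/(3q\sqrt d)$, gives
$$
\mathcal R_n\ge r^\alpha=\varepsilon^\alpha\,n^{-\alpha\nu/(d(\nu-\alpha))}. \qquad\blacksquare
$$
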